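\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title{Scalable Multi-Agent Reinforcement Learning and\\ the Price of Unshared Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable Multi-Agent Reinforcement Learning (MARL) lets each agent observe only a few others. Zamboni, Brunetti and Restelli proposed that states carrying little Conditional Mutual Information (CMI) can be left unshared, and bounded the resulting regression error. We determine what unshared information costs in \emph{value}, against the centralized optimum. We consider games with independent noise and smooth interactions along an arbitrary weighted network, and we measure information by squared interaction weights. If the agents are split into teams that leave information $\iota$ per agent unshared, the worst-case loss per agent is
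\[
\exp\big(-\Theta(\sqrt{\log(1/\iota)})\big).
\]
The upper bound depends neither on the number of agents nor on the size of the teams, and it needs no convexity, symmetry, regularization or weak coupling. The lower bound shows that no power of the CMI controls the loss. We then characterize the networks on which MARL can scale: observing a bounded number of freely chosen agents suffices if and only if teams of bounded size can make the unshared information vanish. For pairwise interactions, we obtain an offline guarantee in terms of the CMI of the data, with per-agent coverage in place of joint concentrability.
\end{abstract}

\section{Introduction}

Offline MARL methods must decide how much of the system each agent sees. Zamboni, Brunetti and Restelli~\cite{zamboni} made this choice explicit through an information-sharing graph. Building on~\cite{beraha}, they argued that a link can be removed when the associated CMI is small. Their CMI bound concerns one regression step, however, and it reaches the value through a joint concentrability coefficient that is typically exponential in the number of agents. This leaves open whether small unshared information implies a small loss in a large system.

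Existing answers need further structure. On sparse networks, local policies reach stationary points~\cite{qu}, and they approach the entropy-regularized optimum when interactions are weak~\cite{zhang}. Teams have been analyzed by deleting the rewards that couple them~\cite{wang}, graphon models by subsampling~\cite{anand}, and imitation of a central controller by rate distortion~\cite{dobbe}. Offline, low interaction rank yields equilibria under per-agent coverage when transitions are decoupled~\cite{zhan}. The closest upper bound is due to Jackson and Lacker~\cite{jackson}. For agents acting alone, with convex costs and decoupled diffusions, they bound the loss linearly in the squared interaction weights, and they single out nonconvex costs and coupled dynamics as difficult. The closest converse is due to Hutchcroft, Rospuskova and Tamuz~\cite{hutchcroft}. They show that a symmetric coordination game on bounded-degree graphs can be played efficiently with bounded-radius communication exactly when the graphs are hyperfinite.

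Here we allow nonconvex problems, coupled dynamics and teams of any size. We first prove that unshared information alone controls the loss (Theorem~\ref{thm:main}), and we derive an offline guarantee (Theorem~\ref{thm:offline}). We then show that the rate, although slower than every power, is sharp (Theorem~\ref{thm:sharp}). Finally, we characterize the weighted networks, sparse or dense, on which some sharing graph of bounded degree suffices (Theorem~\ref{thm:dichotomy}).

\textbf{Notation.}~~We write $\|\cdot\|$ for the Euclidean norm, $\TV$ for total variation, $\KL$ for relative entropy, and $D_2(p\|p')=\log\sum p^2/p'$ for the R\'enyi divergence. Recall that $2\,\TV^2\le\KL\le D_2\le\chi^2$ and that $D_2$ is additive over products. We often use the Gibbs formula
\[
\log\E_p e^f=\max_{p'}\{\E_{p'}f-\KL(p'\|p)\},
\]
whose unique maximizer is proportional to $pe^f$. Taking $f=\log(p/p'')$ gives
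\begin{equation}\label{eq:triangle}
\KL(p'\|p'')\le 2\,\KL(p'\|p)+D_2(p\|p'').
\end{equation}

\section{Problem Setting}

We consider cooperative \textbf{Markov Games} $\cM$ with $N$ agents. Agent $i$ has a local state-action pair $x_i=(s_i,a_i)$ taking at most $q$ values, and a mean reward $r_i(x)\in[0,1]$. The noise is independent across agents: the initial law $\mu$ is a product, and $P(s'|x)=\prod_iP_i(s_i'|x)$. For $\gamma\in(0,1)$, the value of a policy is
\[
V^\pi=\frac{1-\gamma}{N}\,\E^\pi\sum_{t\ge0}\gamma^t\sum_i r_i(X_t)\in[0,1].
\]
Its \emph{loss} is $V^\star-V^\pi$, where $V^\star$ is the centralized optimum.

A \emph{network} is a symmetric nonnegative matrix $W$ with zero diagonal, and $\beta\ge1$ denotes a bound on its row sums. The game is \emph{carried by $W$} if there are Euclidean vectors $\phi_{ij}(u)$, of any dimension, with $\|\phi_{ij}(u)-\phi_{ij}(u')\|\le W_{ij}$, such that the fields $z_i(x)=\sum_{j\ne i}\phi_{ij}(x_j)$ satisfy
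\begin{equation}\label{eq:carried}
\max\Big\{(r_i(x)-r_i(x'))^2,\;D_2\big(P_i(\cdot|x)\,\|\,P_i(\cdot|x')\big)\Big\}\le\|z_i(x)-z_i(x')\|^2
\quad\text{whenever }x_i=x_i'.
\end{equation}
The dependence of an agent on its own state and action is unrestricted, and $\beta$ need not be small. When transition probabilities are bounded below, this covers all networked MDPs of bounded degree, by taking the $\phi_{ij}(u)$ orthogonal. It then also covers Lipschitz mean-field and graphon models, and mixtures of these.

An \emph{information-sharing graph} $\cG$ assigns to each agent a set $\cN_i\ni i$, which need not be related to $W$. A \emph{$\cG$-policy} chooses $a_i$ as a function of the time, the current states $s_{\cN_i}$, and a common random seed independent of the game. The seed can always be fixed without lowering the value. The main special case is a partition $\cP$ into \emph{teams}, where $\cN_i$ is the team $T(i)$ of agent $i$. A \emph{team policy} consists of kernels $\pi_{T,t}(a_T|s_T)$, applied independently. The \emph{unshared information} is
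\[
\cI(W,\cP):=\frac1N\sum_i\sum_{j\notin T(i)}W_{ij}^2 .
\]
Lemma~\ref{lem:cmi} relates it to the CMI of~\cite{zamboni}. It can be small even when all interactions cross team boundaries: singletons on a $d$-regular graph with weights $1/d$ have $\cI=1/d$. Such interactions have an effect of order one, so they cannot simply be deleted.

\section{Towards Guarantees from Information Alone}

Fix a game carried by $W$ and a partition with $\cI(W,\cP)\le\iota$, where $0<\iota\le1/2$. The letters $C$ and $c$ denote positive constants that depend only on $(\gamma,\beta,q)$ and may change from line to line.

Each team would like to replace the rest of the system by a deterministic forecast. The obstacle is that a large team may react sharply to a tiny forecast error, and so spoil the forecasts of the other teams. We therefore first construct a near-optimal \emph{centralized} behavior that is insensitive to small changes in its law, and only then split it among the teams.

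\paragraph{Trajectory Laws:} Until the end of the proof of Theorem~\ref{thm:main}, we append to each next state $s_i'$ a fictitious bit $Z_i$. It is drawn independently with mean $(1+2r_i(x))/4$, and it is zero at time $0$. Neither the dynamics nor the policy we finally deploy will read these bits. They add at most $\frac43(r_i(x)-r_i(x'))^2$ to $D_2$, so \eqref{eq:carried} still holds after doubling $\phi$ and $W$. We keep the same symbols for the enlarged game, in which $\cI\le4\iota$. By \eqref{eq:carried},
\begin{equation}\label{eq:lip}
\TV\big(P_i(\cdot|x),P_i(\cdot|x')\big)\le\sum_j(I+W)_{ij}\,\mathbf 1\{x_j\ne x_j'\}\qquad\text{for all }x,x'.
\end{equation}

Fix $H\ge1$. A \emph{law} is any distribution of $X=(X_0,\dots,X_H)$, where $X_t=(S_t,A_t)$. It is a \emph{policy law} if $S_t$ has conditional law $P(\cdot|X_{t-1})$ given $X_{<t}$, where $P(\cdot|X_{-1})$ means $\mu$. It is \emph{split} if the trajectories of the teams are independent. Define
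\[
\psi(X)=\big(\mathbf 1\{X_{i,t}=u\}\big)_{i,t,u},\qquad m(\QQ)=\E_\QQ\psi(X),\qquad
J(\QQ)=\frac{1-\gamma}{N}\sum_{t<H}\gamma^t\sum_i\big(2\E_\QQ Z_{i,t+1}-\tfrac12\big).
\]
For the law of a policy $\pi$ we have $V^\pi-\gamma^H\le J\le V^\pi$. For any two laws,
\[
\|m(\QQ)-m(\QQ')\|^2\le4NH,\qquad J(\QQ)-J(\QQ')=\langle g,m(\QQ)-m(\QQ')\rangle,
\]
where $g$ is a fixed vector with $\|g\|\le C/\sqrt N$.

The first lemma turns an arbitrary law into a policy law. It uses Marton's sequential coupling~\cite{marton}, with an estimate that remains valid after a change of measure. Set $\Lambda=2(2+\beta)^H$.

\begin{lemma}[Emulation]\label{lem:emulate}
Let $\QQ$ be a law and $\PP$ a policy law. There is a policy law $\PP^+$ such that, for every law $\PP'$ with $\kappa=\KL(\PP'\|\PP^+)<\infty$, some law $\QQ'$ satisfies
\[
\KL(\QQ'\|\QQ)\le\kappa,\qquad \|m(\PP')-m(\QQ')\|\le\Lambda\Big(\sqrt\kappa+\sqrt{\KL(\QQ'\|\PP)}\Big).
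\]
The same holds for time-dependent product kernels obeying \eqref{eq:lip}. If each agent's kernel depends only on its own team and $\QQ$ is split, then $\PP^+$ is split.
\end{lemma}

\begin{proof}
Order the coordinates by time, and within time $t$ as $S_{1,t},\dots,S_{N,t},A_t$. Let $\QQ_{i,t}$ be the conditional law of $S_{i,t}$ given the earlier coordinates, and use the same notation for other laws. Note that $\PP_{i,t}=P_i(\cdot|X_{t-1})$.

Generate a pair $(X,\tilde X)$ in this order. Draw $(S_{i,t},\tilde S_{i,t})$ from a maximal coupling of $P_i(\cdot|X_{t-1})$ and $\QQ_{i,t}(\tilde X)$. Draw $\tilde A_t$ from its conditional law under $\QQ$ given the earlier coordinates of $\tilde X$, and put $A_t=\tilde A_t$. Call the joint law $\Gamma$. Then $\tilde X\sim\QQ$, and the law $\PP^+$ of $X$ is a policy law. Under the last hypothesis of the lemma, the construction factorizes over teams.

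Given $\PP'$, let $\Gamma'$ have density $\PP'(X)/\PP^+(X)$ with respect to $\Gamma$, and let $\QQ'$ be its $\tilde X$-marginal. Then $\KL(\QQ'\|\QQ)\le\KL(\Gamma'\|\Gamma)=\kappa$. Let $\kappa_{i,t}$ be the term of the pair $(S_{i,t},\tilde S_{i,t})$ in the chain rule for $\KL(\Gamma'\|\Gamma)$, so that $\sum\kappa_{i,t}\le\kappa$. Put
\[
d_{i,t}=\Gamma'(S_{i,t}\ne\tilde S_{i,t}),\qquad f_{i,t}=\sqrt{\kappa_{i,t}/2}+\E_{\QQ'}\TV(\QQ_{i,t},\PP_{i,t}).
\]
Under $\Gamma$, the conditional probability of a mismatch at $(i,t)$ is at most
\[
\TV\big(P_i(\cdot|X_{t-1}),P_i(\cdot|\tilde X_{t-1})\big)+\TV(\QQ_{i,t},\PP_{i,t})(\tilde X).
\]
By Pinsker's and Jensen's inequalities, the conditional probability under $\Gamma'$ exceeds this by at most $\sqrt{\kappa_{i,t}/2}$ on $\Gamma'$-average. With \eqref{eq:lip} we get $d_t\le(I+W)d_{t-1}+f_t$ coordinatewise, where $d_{-1}=0$. The operator norm of $W$ is at most $\beta$, so
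\[
\|d\|\le\sum_{u=0}^H(1+\beta)^u\|f\|\le(2+\beta)^H\|f\|.
\]
Next, bound $\TV(\QQ_{i,t},\PP_{i,t})$ by $\TV(\QQ'_{i,t},\QQ_{i,t})+\TV(\QQ'_{i,t},\PP_{i,t})$. Pinsker's inequality and the chain rule then give $\sqrt2\|f\|\le2\sqrt\kappa+\sqrt{\KL(\QQ'\|\PP)}$. The claim follows from $\|m(\PP')-m(\QQ')\|\le\sqrt2\|d\|$.
\end{proof}

\paragraph{Rigid Laws:} We call $\PP$ \emph{$(K,\epsilon)$-rigid around} a vector $o$ if
\[
\|m(\PP')-o\|\le K\sqrt{\KL(\PP'\|\PP)}+\epsilon\sqrt N\qquad\text{for every law }\PP'.
\]
When $\epsilon=0$, necessarily $o=m(\PP)$, and we say that $\PP$ is \emph{$K$-rigid}. By the Gibbs formula, as in~\cite{bobkov}, for $B>0$ and $a\ge0$ we have
\begin{equation}\label{eq:dual}
\forall\PP':\ \|m(\PP')-o\|^2\le B\big(\KL(\PP'\|\PP)+a\big)
\quad\Longleftrightarrow\quad
\forall h:\ \log\E_\PP e^{\langle h,\psi-o\rangle}\le\tfrac B4\|h\|^2+a .
\end{equation}
The next lemma obtains rigidity at a small cost in entropy, in the spirit of the decompositions in~\cite{austin,eldan}.

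\begin{lemma}[Tilting]\label{lem:tilt}
If $\PP$ is $(K,\epsilon)$-rigid around $o$, there is a $2K$-rigid law $\QQ$ such that
\[
\|m(\PP)-o\|\le\|m(\QQ)-o\|\le2\epsilon\sqrt N,\qquad
\sqrt{\KL(\QQ'\|\PP)}\le\sqrt{\KL(\QQ'\|\QQ)}+\frac{\epsilon\sqrt N}{K}\quad\text{for all }\QQ'.
\]
\end{lemma}

\begin{proof}
Let $\theta=1/(4K^2)$, let $\QQ$ maximize $\theta\|m(\QQ)-o\|^2-\KL(\QQ\|\PP)$, and put $v=m(\QQ)-o$. Comparison with $\PP$ gives
\[
\KL(\QQ\|\PP)\le\theta\|v\|^2-\theta\|m(\PP)-o\|^2 .
\]
Hence $\|m(\PP)-o\|\le\|v\|$, and the rigidity of $\PP$ gives $\|v\|\le\|v\|/2+\epsilon\sqrt N$.

A convex function lies above its tangent, so $\QQ$ also maximizes $2\theta\langle v,m(\cdot)\rangle-\KL(\cdot\|\PP)$. Thus $\QQ\propto\PP e^{2\theta\langle v,\psi\rangle}$. Writing $w=m(\QQ')-m(\QQ)$, it follows that
\[
\KL(\QQ'\|\PP)=\KL(\QQ'\|\QQ)+\KL(\QQ\|\PP)+2\theta\langle v,w\rangle .
\]
With this identity, the optimality of $\QQ$ against $\QQ'$ reads $\theta\|w\|^2\le\KL(\QQ'\|\QQ)$, which is $2K$-rigidity. The right side of the identity is therefore at most $(\sqrt{\KL(\QQ'\|\QQ)}+\sqrt\theta\|v\|)^2$.
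\end{proof}

A tilted law is rigid, but in general no policy produces it. Its emulation is a policy law, but only approximately rigid. Alternating the two operations shrinks the error much faster than it increases $K$. The scheme resembles the successive corrections in Ornstein's isomorphism theorem~\cite{ornstein}.

\begin{lemma}[Near-Optimal Rigid Laws]\label{lem:rigid}
For every integer $L\ge1$ there are a policy law $\PP$ and a $K$-rigid law $\QQ$ with
\[
1\le K\le C^{H+L},\qquad \KL(\QQ\|\PP)\le2^{-L^2}N,\qquad J(\QQ)\ge V^\star-C\gamma^H .
\]
\end{lemma}

\begin{proof}
Let $\PP_0$ be the law of an optimal policy. Put $R=H\gamma^{-H}$ and $o_0=m(\PP_0)-RNg$. Choose $\epsilon_0=CR\ge1$ so that $\|m(\PP')-o_0\|\le\epsilon_0\sqrt N$ for every law $\PP'$. Define
\[
K_l=4^l\Lambda\epsilon_0R,\qquad \epsilon_{l+1}=\Lambda\epsilon_l/K_l .
\]
Then $\epsilon_1=1/R$ and $\epsilon_{l+1}\le2^{-l(l+1)}/R$.

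Suppose that the policy law $\PP_l$ is $(K_l,\epsilon_l)$-rigid around $o_l$, as it is for $l=0$. Let $\QQ_l$ be its tilt from Lemma~\ref{lem:tilt}. Let $\PP_{l+1}$ be the law that Lemma~\ref{lem:emulate} gives for $(\QQ_l,\PP_l)$, and put $o_{l+1}=m(\QQ_l)$. If $\KL(\PP'\|\PP_{l+1})=\kappa$, the two lemmas give
\[
\|m(\PP')-o_{l+1}\|\le2K_l\sqrt\kappa+\Lambda\big(2\sqrt\kappa+\epsilon_l\sqrt N/K_l\big)\le K_{l+1}\sqrt\kappa+\epsilon_{l+1}\sqrt N .
\]
So the induction continues. Take $(\PP,\QQ)=(\PP_L,\QQ_L)$ and $K=2K_L$. Then $\KL(\QQ\|\PP)\le(\epsilon_L/K_L)^2N\le\epsilon_{L+1}^2N\le2^{-L^2}N$.

It remains to bound the value. With $w=m(\QQ_0)-m(\PP_0)$, Lemma~\ref{lem:tilt} gives $\|w+RNg\|\ge\|RNg\|$. Hence
\[
J(\QQ_0)-J(\PP_0)=\langle g,w\rangle\ge-\frac{\|w\|^2}{2RN}\ge-2\gamma^H .
\]
For $l\ge1$ we have $\|m(\QQ_l)-m(\QQ_{l-1})\|\le2\epsilon_l\sqrt N$. The later steps therefore change $J$ by at most $C\sum_{l\ge1}\epsilon_l\le C\gamma^H$.
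\end{proof}

\paragraph{Splitting into Teams:} Let $y(x)$ collect the cross-team fields $y_i(x)=\sum_{j\notin T(i)}\phi_{ij}(x_j)$. After translating each $\phi_{ij}$, we may assume $\|\phi_{ij}(u)\|\le W_{ij}$. Then $y(X_t)=\Phi_t\psi(X)$ for a linear map whose operator and Frobenius norms satisfy
\begin{equation}\label{eq:norms}
\|\Phi_t\|_{\rm op}^2\le q\beta^2,\qquad \|\Phi_t\|_F^2\le4q\,\iota N .
\end{equation}
Given forecasts $\xi_0,\dots,\xi_{H-1}$, each a joint state-action pair, the \emph{frozen game} has kernels
\[
\bar P_{i,t}(\cdot|x)=P_i\big(\cdot\,|\,x_{T(i)},(\xi_t)_{-T(i)}\big).
\]
Its teams do not interact, and it obeys \eqref{eq:lip}. By \eqref{eq:carried},
\begin{equation}\label{eq:frozen}
D_2\big(P(\cdot|x)\,\|\,\bar P_t(\cdot|x)\big)\le\|y(x)-y(\xi_t)\|^2 .
\end{equation}
From now on, $L=\lceil\sqrt{\log_2(1/\iota)}\rceil$, and $\PP,\QQ,K$ are those of Lemma~\ref{lem:rigid}. Put $\bar m=m(\QQ)$ and $\bar y_t=\Phi_t\bar m$.

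\begin{lemma}[Splitting]\label{lem:split}
There are $1\le B\le C^{H+L}$, forecasts with $\|y(\xi_t)-\bar y_t\|^2\le B\iota N$, and a split policy law $\PP^+$ of the frozen game such that
\begin{equation}\label{eq:split}
\|m(\PP')-\bar m\|^2\le B\big(\KL(\PP'\|\PP^+)+\iota N\big)\qquad\text{for every law }\PP'.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $\log\E_\QQ e^{\langle h,\psi-\bar m\rangle}\le K^2\|h\|^2/4$. Apply this to vectors supported on one team, and sum over the teams. It follows that the product $\QQ^\otimes$ of the team marginals of $\QQ$ is $K$-rigid, with the same mean $\bar m$. Expanding the same bound at $h=0$ gives $\mathrm{Cov}_\QQ(\psi)\preceq K^2I$. By \eqref{eq:norms},
\[
\E_\QQ\|y(X_t)-\bar y_t\|^2\le CK^2\iota N .
\]
Choose $\xi_t$ so that $\|y(\xi_t)-\bar y_t\|^2$ is at most this expectation.

Let $\bar\PP$ be the split policy law of the frozen game in which each team draws its action from the conditional law under $\QQ$ given its own history and current state. In the chain rule for $\KL(\QQ^\otimes\|\bar\PP)$ the action terms vanish. By convexity, the state terms can only increase if we condition on the past of all teams. Relative entropy with respect to a product is superadditive, so
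\[
\KL(\QQ^\otimes\|\bar\PP)\le\sum_{t=0}^H\E_\QQ\,\KL\big(\QQ(S_t\in\cdot\,|X_{<t})\,\|\,\bar P_{t-1}(\cdot|X_{t-1})\big),
\]
where $\bar P_{-1}=\mu$. By \eqref{eq:triangle} and \eqref{eq:frozen}, this is at most
\[
2\,\KL(\QQ\|\PP)+\sum_{t<H}\E_\QQ\|y(X_t)-y(\xi_t)\|^2\le CHK^2\iota N=:\delta .
\]

Now take the normalized geometric mean $\mathbb G=\zeta^{-1}\sqrt{\QQ^\otimes\bar\PP}$, which is split. Every $\QQ'\ll\mathbb G$ satisfies
\[
\KL(\QQ'\|\QQ^\otimes)+\KL(\QQ'\|\bar\PP)=2\,\KL(\QQ'\|\mathbb G)-2\log\zeta .
\]
The choice $\QQ'=\QQ^\otimes$ shows that $-2\log\zeta\le\delta$. Let $\PP^+$ be the law that Lemma~\ref{lem:emulate} gives for $(\mathbb G,\bar\PP)$ in the frozen game. If $\KL(\PP'\|\PP^+)=\kappa$, the corresponding $\QQ'$ has divergence at most $2\kappa+\delta$ from both $\QQ^\otimes$ and $\bar\PP$. Hence $\|m(\PP')-\bar m\|\le(K+2\Lambda)\sqrt{2\kappa+\delta}$, which gives \eqref{eq:split}.
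\end{proof}

\paragraph{Performance Guarantees:} With offline learning in mind, we also allow the model to be slightly wrong. Let $\cM'$ be a game with product transitions and the same spaces, initial law and discount as $\cM$. We call it \emph{$\iota$-close} to $\cM$ if
\[
\frac1N\sum_i\Big[\KL\big(P_i'(\cdot|x)\,\|\,P_i(\cdot|x)\big)+(r_i'(x)-r_i(x))^2\Big]\le\iota\qquad\text{for all }x.
\]
This definition and the next statement refer to the original games, without fictitious bits. The last step of the proof is the relative entropy method~\cite{jabin,yau}.

\begin{theorem}[Unshared Information Controls the Loss]\label{thm:main}
Let $\cM$ be carried by $W$, and let $\cP$ be any partition with $\cI(W,\cP)\le\iota$, where $0<\iota\le1/2$. There is a team policy $\pi$ with
\[
V^\star-V^\pi\le C\exp\big(-c\sqrt{\log(1/\iota)}\big),
\]
where $C$ and $c$ depend only on $(\gamma,\beta,q)$. The same policy satisfies this bound on $V^\star_\cM-V^\pi_{\cM'}$ for every game $\cM'$ that is $\iota$-close to $\cM$.
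\end{theorem}

\begin{proof}
Take $\PP^+$ from Lemma~\ref{lem:split}. Let $\pi_{T,t}$ be the conditional law under $\PP^+$ of $A_{T,t}$ given the current states of $T$, without their fictitious bits. Define it arbitrarily on null states and after time $H$. Run $\pi$ in $\cM'$, and let $\kappa_t$ be the divergence of the resulting law of $S_t$, bits included, from its law under $\PP^+$. Then $\kappa_0=0$.

Since $\PP^+$ is split, in both processes the bit-free part of $X_t$ is obtained in law from $S_t$ by dropping the bits and applying $\prod_T\pi_{T,t}$. Its two laws therefore have divergence at most $\kappa_t$. The kernels and $y$ depend only on this part. The chain rule, \eqref{eq:triangle} and \eqref{eq:frozen} give
\begin{equation}\label{eq:gronwall}
\kappa_{t+1}\le\kappa_t+C\iota N+\E^\pi\|y(X_t)-y(\xi_t)\|^2 .
\end{equation}

To bound the last term, we linearize the square with a standard Gaussian vector $G$, as in~\cite{hsu}. Let $\lambda=1/(2Bq\beta^2)$, so that $\lambda B\|\Phi_t\|_{\rm op}^2\le1/2$. By \eqref{eq:split} and \eqref{eq:dual},
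\begin{align*}
\E_{\PP^+}e^{\lambda\|y(X_t)-\bar y_t\|^2}
&=\E_G\,\E_{\PP^+}e^{\sqrt{2\lambda}\langle\Phi_t^\top G,\psi-\bar m\rangle}
\le e^{\iota N}\,\E_G\,e^{\lambda B\|\Phi_t^\top G\|^2/2}\\
&=e^{\iota N}\det(I-\lambda B\Phi_t\Phi_t^\top)^{-1/2}\le e^{\iota N+\lambda B\|\Phi_t\|_F^2}.
\end{align*}
The Gibbs formula and \eqref{eq:norms} now give $\E^\pi\|y(X_t)-\bar y_t\|^2\le CB(\kappa_t+\iota N)$. Combining this with \eqref{eq:gronwall} and the bound on the forecasts, we obtain
\[
\kappa_t+\iota N\le(CB)^t\,\iota N .
\]

Extend the law of $S_t$ under $\pi$ to a trajectory law, using the conditional law of $\PP^+$ given $S_t$. Its divergence from $\PP^+$ is $\kappa_t$. By \eqref{eq:split},
\[
\sum_i(\E^\pi Z_{i,t}-\E_\QQ Z_{i,t})^2\le qB(\kappa_t+\iota N).
\]
Cauchy--Schwarz gives $V^\pi_{\cM'}\ge J(\QQ)-(CB)^H\sqrt\iota$. By Lemma~\ref{lem:rigid},
\[
V^\star_\cM-V^\pi_{\cM'}\le C\gamma^H+C^{H(H+L)}\,2^{-(L-1)^2/2}.
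\]
Take $H=\lceil aL\rceil$, with $a>0$ a sufficiently small constant. The second term is then $O(2^{-L^2/4})$, and the first is at most $C\gamma^{aL}$.
\end{proof}

Three features of this bound matter for scalability: $(i)$ it involves neither the number of agents nor the size of the teams; $(ii)$ it holds for every discount factor and every interaction strength; $(iii)$ the comparator is the unrestricted centralized optimum, while the deployed policy reads only the time and the current states of its own team.

\paragraph{The Role of Information in Offline Learning.} Let $X\sim\nu$ be the data distribution. Let $Y_i$ consist of the next state of agent $i$ and its observed reward, which lies in $[0,1]$. The CMI criterion of~\cite{zamboni}, applied to these targets and averaged, is
\[
\mathbb I=\frac1N\sum_i\mathbb I\big(Y_i;X_{-T(i)}\,|\,X_{T(i)}\big).
\]
Some structure is needed for $\mathbb I$ to be informative. Suppose that states are independent uniform signs, and that Bernoulli rewards rise in mean from $1/2$ to $3/4$ exactly when $a_i=s_{i+1}$ for all $i<N$. For singleton teams and uniform $\nu$, the CMI is exponentially small in $N$, yet the loss tends to $1/4$.

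We use pairwise interactions, as in the rank-two case of~\cite{zhan}, but we let them enter the transitions. Fix $\tau\in(0,1)$, and assume that $\nu$ is a product with $\nu_i(u)\ge\tau$ for all $i,u$. Put $F_i(x)=(P_i(\cdot|x),r_i(x))$. For $j\ne i$, let $c_{ij}$ be the largest Euclidean change in $F_i$ caused by changing $x_j$. Set $\bar c_{ij}=\max(c_{ij},c_{ji})$ and $\bar c_{ii}=0$. The game is \emph{pairwise} if
\[
F_i(x)=\sum_jF_{ij}(x_i,x_j),\qquad P_i(s_i'|x)\ge\tau,\qquad \sum_j\bar c_{ij}\le\beta .
\]

\begin{lemma}[Weights and CMI]\label{lem:cmi}
A pairwise game is carried by $W=\sqrt{q/\tau}\,\bar c$, and $\cI(W,\cP)\le3q\tau^{-4}\,\mathbb I$. Conversely, $\mathbb I\le7\,\cI(W,\cP)$ in any game carried by $W$ whose rewards are conditionally independent Bernoulli variables with means in $[1/4,3/4]$.
\end{lemma}

\begin{proof}
Take $\phi_{ij}(u)=\tau^{-1/2}(F_{ij}(v,u))_v$. Since $\chi^2(p\|p')\le\|p-p'\|^2/\tau$, condition \eqref{eq:carried} holds. Let $\mathbb I_i$ be the CMI of agent $i$. Independence and Pinsker's inequality give
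\[
\tau^3\sum_{j\notin T(i)}c_{ij}^2\le\sum_{j\notin T(i)}\E\,\mathrm{Var}\big(F_{ij}(X_i,X_j)\,|\,X_i\big)=\E\big\|F_i(X)-\E[F_i(X)|X_{T(i)}]\big\|^2\le\tfrac32\,\mathbb I_i .
\]
Here we used that the squared distance between two such vectors is at most $3\,\TV^2$ between the corresponding laws of $Y_i$. Sum over $i$ and use $\bar c_{ij}^2\le c_{ij}^2+c_{ji}^2$.

For the converse, let $X'$ be $X$ with the coordinates outside $T(i)$ resampled. By convexity of $\KL$ and independence,
\[
\mathbb I_i\le\big(1+\tfrac{16}3\big)\,\E\|z_i(X)-z_i(X')\|^2\le7\sum_{j\notin T(i)}W_{ij}^2 .\qedhere
\]
\end{proof}

Suppose that $\mu$ is known, and that each agent $i$ has a nonempty list of at most $D$ other agents, containing all those that influence it. For each listed $j$, it holds $n$ independent records $(X_i,X_j,Y_i)$ with $X\sim\nu$. Records of different pairs need not be aligned, and no joint dataset is formed.

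\begin{theorem}[Offline Guarantee]\label{thm:offline}
Let $\cM$ be pairwise with $\mathbb I\le I_0$, where $I_0$ is known. Let $\delta\in(0,1)$, and assume $\iota:=I_0+D^2/(n\delta)\le1/2$. From these records one can compute a team policy whose loss is at most $C\exp(-c\sqrt{\log(1/\iota)})$ with probability at least $1-\delta$. The constants depend only on $(\gamma,\beta,q,\tau)$.
\end{theorem}

\begin{proof}
Let $f_i$ and $f_{ij}$ be the conditional means of $F_i(X)$ given $X_i$ and given $(X_i,X_j)$. Since $\nu$ is a product,
\[
F_i(x)=f_i(x_i)+\sum_{j\text{ listed}}\big(f_{ij}(x_i,x_j)-f_i(x_i)\big).
\]
Estimate each entry of these tables by its empirical mean, or by zero if its cell is empty. Every cell has probability at least $\tau^2$, so each mean squared error is at most $C/n$. Let $\hat F$ be the resulting estimate, and define
\[
\mathrm{dist}(F,F')^2=\max_x\frac1N\sum_i\|F_i(x)-F_i'(x)\|^2 .
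\]
Minkowski's inequality gives $\E\,\mathrm{dist}(\hat F,F)^2\le CD^2/n$. By Markov's inequality, $\mathrm{dist}(\hat F,F)^2\le C\iota$ with probability at least $1-\delta$.

Let $\hat\cM$ be a game nearest to $\hat F$ among the pairwise games whose weights from Lemma~\ref{lem:cmi} satisfy $\cI\le3q\tau^{-4}I_0$. This class is compact and contains $\cM$. On the event above, each of $\cM$ and $\hat\cM$ is therefore $C\iota$-close to the other. We may assume $C\iota\le1/2$, since otherwise the bound is trivial. Output the policy that Theorem~\ref{thm:main} gives for $\hat\cM$ with parameter $C\iota$. Its value in $\cM$ is at least $V^\star_{\hat\cM}$ minus an error of the stated form. Applying that theorem with the two games exchanged bounds $V^\star_\cM-V^\star_{\hat\cM}$ in the same way.
\end{proof}

Records that cross team boundaries cannot be dispensed with. Consider a one-state game with sign actions, singleton teams and uniform $\nu$. Half of the agents are leaders, with constant reward and average action $\bar a$. Each other agent has a Bernoulli reward of mean $\frac12+\frac14\theta_ia_i\bar a$, where $\theta_i$ is an unknown sign. Then $\mathbb I=O(1/N)$. However, the law of each agent's own action and reward does not depend on $\theta$. Every learner that uses separately collected local datasets thus loses $1/8$ on average over $\theta$. A small CMI justifies removing links at deployment, but it does not justify removing them during data collection.

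\section{Analytical Corroboration: Two Hard Games}

We now test both parts of Theorem~\ref{thm:main}: the rate, and the restriction to teams.

\paragraph{A Game that Rewards Amplification:} In the first game, a team earns reward by following the majority of its states. In doing so, it amplifies any common bias in those states. A central controller cancels the bias almost for free, but the teams cannot see it.

\begin{theorem}[The Rate is Sharp]\label{thm:sharp}
Fix $\gamma\in(0,1)$. For every sufficiently small $\iota$ there are a game with binary states and actions, carried by a network with $\beta=5$, and a partition with $\cI\le\iota$, such that every team policy loses at least $\exp(-C\sqrt{\log(1/\iota)})$. The constant $C$ depends only on $\gamma$.
\end{theorem}

\begin{proof}
Let $H=\lceil\sqrt{\log_2(1/\iota)}\rceil$. Take $M=2^{H^2}$ teams of $k=16^H$ agents. States and actions are signs, and initial states are uniform. Write $\bar s_T,\bar a_T$ for team averages and $\bar a$ for the global average action. Next states are independent with mean $\bar a/2$, and
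\[
r_i(x)=\tfrac12+\tfrac18\big(\bar s_{T(i)}\bar a_{T(i)}-|\bar a|\big).
\]
Condition \eqref{eq:carried} holds with $\phi_{ij}(x_j)=(a_j/N,s_j/k,a_j/k)$ for teammates and $(a_j/N,0,0)$ otherwise. We may take $W_{ij}=2/N+3/k$ for teammates and $W_{ij}=2/N$ otherwise. Thus $\beta=5$ and $\cI\le4/N\le\iota$.

Let $\E_b$ refer to independent states of mean $b$, and put $\alpha=\E_0|\bar s_T|$. The second and fourth moments give $(3k)^{-1/2}\le\alpha\le k^{-1/2}$. A central controller can let every team play the sign of $\bar s_T$, breaking ties by a fair coin, and then reverse just enough teams to make $\bar a=0$. The states remain unbiased, and so
\[
8V^\star-4\ge\alpha-M^{-1/2}.
\]

Fix a team policy. Put $b_0=0$ and $b_{t+1}=\bar a_t/2$. Define
\[
F_t(b)=\E_b[\bar a],\qquad G_t(b)=\frac1M\sum_T\E_b[\bar s_T\bar a_T],
\]
where the actions follow the rules of time $t$. A monotone coupling gives $G_t(b)\le\E_b|\bar s_T|\le\alpha+|b|$. Hence $\Delta_t:=\alpha+|b_t|-G_t(b_t)\ge0$. Since $\sum_t\gamma^t|b_t|\le\sum_t\gamma^t|b_{t+1}|$,
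\[
8V^\pi-4=(1-\gamma)\sum_t\gamma^t\,\E\big[G_t(b_t)-2|b_{t+1}|\big]\le\alpha-(1-\gamma)\gamma^H\,\E\Sigma,
\qquad \Sigma:=\sum_{t<H}\big(\Delta_t+|b_{t+1}|\big).
\]
We claim that $\E\Sigma>\alpha/1000$ for large $H$. The loss is then at least $c(\gamma/4)^H-2^{-H^2/2}$, which proves the theorem.

Suppose the claim fails. Then $\Sigma\le\alpha/10$ with probability at least $0.99$. On this event, $b_0,\dots,b_H$ lie in the window $[-\alpha/10,\alpha/10]$, and $G_t(b_t)\ge0.9\alpha$ for $t<H$. The score of one team's states is $k(\bar s_T-b)/(1-b^2)$. Throughout the window we therefore have
\[
F_t'(b)=\frac{k\,(G_t(b)-bF_t(b))}{1-b^2},\qquad |G_t'(b)|\le\Big(\frac{k\,\E_b\bar s_T^2}{1-b^2}\Big)^{1/2}\le2 .
\]
The functions $F_t$ and $G_t$ are deterministic. It follows that, for $t<H$, we have $G_t\ge\alpha/2$ and $F_t'\ge0.4k\alpha\ge\sqrt k/5$ on the whole window.

Write $b_{t+1}=F_t(b_t)/2+\zeta_t$. The teams are independent given the past, so $\E\zeta_t^2\le1/(4M)$. With probability at least $0.99$, we thus have $|\zeta_t|\le5\sqrt{H/M}$ for all $t<H$.

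Now take two independent runs $b$ and $b'$. The variable $U=2M(b_1-b_1')$ is a sum of $M$ independent centered terms bounded by $2$. From $G_0(0)\ge\alpha/2$ and Cauchy--Schwarz, the average variance of $\bar a_T$ at time $0$ is at least $k\alpha^2/4\ge1/12$. Hence $\E U^2\ge M/6$, and
\[
\E U^4\le3(\E U^2)^2+4\,\E U^2\le4(\E U^2)^2 .
\]
By the Paley--Zygmund inequality, $|b_1-b_1'|\ge1/(7\sqrt M)$ with probability at least $1/16$. Since $1/16>0.04$, this can occur while both runs also satisfy the two events above. In that case, by induction on $1\le t<H$,
\[
|b_{t+1}-b_{t+1}'|\ge\frac{4^H}{10}|b_t-b_t'|-10\sqrt{H/M}\ge2^H|b_t-b_t'| .
\]
Then $|b_H-b_H'|\ge2^{H^2/2-H}/7>1$, which is impossible.
\end{proof}

\paragraph{A Game that Defeats Every Sparse Sharing Graph:} Teams are special sharing graphs, and one might hope to do better with overlapping neighborhoods, hubs or long-range links. Let $\cI_k(W)$ be the minimum of $\cI(W,\cP)$ over partitions into teams of size at most $k$. The next game hides a secret in a random linear system whose small subsystems do not reveal it. This device is familiar from property testing~\cite{bogdanov}. Here it has to be built on a prescribed network, with alphabets that do not grow with $k$ or $N$.

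\begin{lemma}\label{lem:planted}
For every $\eta\in(0,1]$ there are $q$ and $\beta$ with the following property. Let $W$ have row sums at most $1$, and suppose that $\cI_{4k/\eta}(W)>\eta$. Then there is a game carried by $\beta W$, with at most $q$ local state-action pairs, in which every $\cG$-policy with $\max_i|\cN_i|\le k$ loses at least $\gamma(1-\gamma)\eta^4/14000$.
\end{lemma}

\begin{proof}
Put $K=4k/\eta$, $\lambda=\eta/8$ and $\Delta=\lceil2/\eta\rceil$. Join $u$ and $v$ when $W_{uv}>\eta/2$. This graph has maximum degree at most $\Delta$. The other pairs contribute at most $\eta/2$ to $\cI$. Every partition into parts of size at most $K$ therefore cuts more than $2\lambda N$ edges.

\emph{An expanding subgraph.} Repeatedly delete a set $S$ of at most $K$ remaining vertices that sends fewer than $\lambda|S|$ edges to the other remaining vertices. Let $(V_0,E_0)$ be the graph that is left. The deleted sets and the singletons of $V_0$ form a partition cutting at most $\lambda N+|E_0|$ edges. Hence $|E_0|>\lambda N$ and $|V_0|\ge2\lambda N/\Delta$. From now on, degrees and edge boundaries refer to $(V_0,E_0)$. There, $|\partial S|\ge\lambda|S|$ whenever $|S|\le K$.

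\emph{A linear system.} Put $p=8(\Delta+3)$, $n=\lceil2p/\lambda\rceil$ and $\ell_v=n\deg(v)-p\ge1$. For each edge $e$ and each endpoint $v$, draw an independent uniform matrix $M_{e,v}\in\mathbb F_2^{2n\times\ell_v}$. An assignment $w=(w_v)$ with $w_v\in\mathbb F_2^{\ell_v}$ gives the edge $e=uv$ the label
\[
\sigma_e(w)=M_{e,u}w_u+M_{e,v}w_v .
\]

Call $v$ \emph{exposed} if the first bit of $w_v$ is a linear combination of label bits of edges that together touch at most $K$ vertices. In such a combination, keep only the edges with nonzero coefficient vectors, and then only the component of $v$. This is still a valid combination, on a connected set $S\ni v$ with $|S|\le K$. For fixed $S$ there are at most $2^{n\sum_{u\in S}\deg(u)-n|\partial S|}$ choices of coefficients. Each is valid with probability $2^{-\sum_{u\in S}\ell_u}$, because every vertex of $S$ meets a nonzero coefficient vector. The product of these two numbers is $2^{p|S|-n|\partial S|}\le2^{-p|S|}$. There are at most $\Delta^{2s}$ connected sets of size $s$ containing $v$. So $v$ is exposed with probability at most $\sum_{s\ge1}(\Delta^22^{-p})^s\le1/10$. With probability at least $4/5$, at most half of $V_0$ is exposed.

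Next, fix $U\subseteq V_0$ and $E_1\subseteq E_0$. At least $\frac12\sum_{u\in U}\deg(u)$ edges touch $U$. For a fixed assignment with support exactly $U$, their labels are independent and uniform. The probability that some such assignment has zero labels outside $E_1$ is thus at most $2^{2n|E_1|-p|U|}$. Take a union bound over the pairs with $2n|E_1|\le p|U|-(\Delta+3)|V_0|$, of which there are at most $2^{(\Delta+1)|V_0|}$. With probability at least $3/4$, every assignment $w$ satisfies
\begin{equation}\label{eq:violations}
\#\{e:\sigma_e(w)\ne0\}\ge\frac p{2n}\Big(\#\{v:w_v\ne0\}-\frac{|V_0|}8\Big).
\end{equation}
Fix matrices with both properties.

\emph{The game.} Agents outside $V_0$ have one state, one action and no reward. The state of $v\in V_0$ consists of a phase, which runs through $0,1,2,2,\dots$, and a word of $2n\deg(v)$ bits. The initial word is uniform, and its first $\ell_v$ bits are the secret $w_v$. On entering phase $1$, the word is overwritten by the labels $(\sigma_e(w))_{e\ni v}$. With probability $\tau=\lambda/(96\Delta)$ it is \emph{corrupted} instead, that is, drawn uniformly. In phase $2$ the word is zero. The actions are vectors $a_v\in\mathbb F_2^{\ell_v}$. In phase $1$, agent $v$ receives $1$ minus a penalty of $1/\Delta$ for each incident edge on which $\sigma_e(a)$ differs from its stored entry. In the other phases it receives $0$.

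Rewards and kernels depend only on graph neighbors, and the left side of \eqref{eq:carried} is at most $\log(q/\tau)$. Orthogonal vectors $\phi$ of squared norm $\log(q/\tau)$ therefore show that the game is carried by $\beta W$, with $q=3\cdot2^{3n\Delta}$ and $\beta=(2/\eta)\sqrt{2\log(q/\tau)}$.

\emph{The loss.} A central controller minimizes the total penalty over $a$, so it does at least as well as $a=w$. Its expected total penalty is at most $\tau|V_0|$. Under a $\cG$-policy, the action of $v$ at time $1$ depends on the secrets only through labels of edges touching at most $k(\Delta+1)\le K$ vertices. If $v$ is not exposed, these labels are independent of the first bit of $w_v$, and so $a_v\ne w_v$ with probability at least $1/2$. The expected support size of $a-w$ is thus at least $|V_0|/4$. By \eqref{eq:violations}, the expected number of edges with $\sigma_e(a)\ne\sigma_e(w)$ is at least $p|V_0|/(16n)\ge\lambda|V_0|/48$. Each of them is penalized at both ends, and a corruption changes the total penalty by at most $1$. The loss is therefore at least
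\[
\gamma(1-\gamma)\frac{|V_0|}N\Big(\frac{\lambda}{24\Delta}-2\tau\Big)\ge\gamma(1-\gamma)\frac{\lambda^2}{24\Delta^2}\ge\gamma(1-\gamma)\frac{\eta^4}{14000}.\qedhere
\]
\end{proof}

Let $\mathcal W$ be a family of networks with row sums at most $1$. We call it \emph{scalable} if for all $\gamma,\beta,q$ and $\epsilon>0$ there is a $k$ with the following property: every game carried by some $\beta W$, $W\in\mathcal W$, has a $\cG$-policy with $\max_i|\cN_i|\le k$ and loss at most $\epsilon$. The sharing graph may be chosen with full knowledge of the game.

\begin{theorem}[Characterization of Scalable Networks]\label{thm:dichotomy}
A family $\mathcal W$ is scalable if and only if
\[
\lim_{k\to\infty}\ \sup_{W\in\mathcal W}\cI_k(W)=0 .
\]
In that case, disjoint teams of bounded size suffice.
\end{theorem}

\begin{proof}
If the limit is zero, apply Theorem~\ref{thm:main}, using $\cI(\beta W,\cP)=\beta^2\cI(W,\cP)$. Otherwise the supremum, which is nonincreasing in $k$, stays above some $\eta>0$. Lemma~\ref{lem:planted} then gives fixed $q$ and $\beta$, and a fixed positive loss, for every $k$.
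\end{proof}

\paragraph{Comments on the Analytical Corroboration.} Theorems~\ref{thm:main} and~\ref{thm:sharp} show that, to guarantee loss $\epsilon$, the unshared information must be of order $\epsilon^{\Theta(\log(1/\epsilon))}$. With Bernoulli rewards, Lemma~\ref{lem:cmi} shows that the first game has CMI at most $7\iota$ under every product distribution. Hence no bound of the form $C\,\mathbb I^{c}$ holds uniformly over sizes in our class, even when the model is known. The criterion of Theorem~\ref{thm:dichotomy} holds for sequences of networks whose largest weight tends to zero, for bounded-degree planar networks~\cite{lipton}, and for averages of the two. It fails for bounded-degree expanders, where Lemma~\ref{lem:planted} shows that some agent must observe $\Omega(N)$ others.

\section{Conclusions}

We showed that the information left unshared between teams controls the distance from the centralized optimum, whatever the size of the system or of the teams. The worst-case rate is $\exp(-\Theta(\sqrt{\log(1/\iota)}))$. It is this slow because near-optimal teams can be forced to amplify what they cannot observe. The same quantity decides which networks admit scalable policies at all. For pairwise games it is bounded in terms of the CMI of the data, and the guarantee can be attained offline.

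\paragraph{Comments on Practical Applicability.} The results concern information and samples, and we do not claim that the planning step is computationally efficient. The constants in the exponents of Theorems~\ref{thm:main} and~\ref{thm:sharp} do not match. The upper bound uses independent noise and condition \eqref{eq:carried}, which excludes transitions that depend deterministically on other agents. The offline theorem also assumes pairwise interactions and a product data distribution. Finally, the deployed policies may use a clock but have no memory, and the lower bounds are proved for this same class.

\end{document}
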